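# ON THE MAXIMUM PRINCIPLE FOR FLOWS THAT ARE NOT DIFFERENTIABLE IN TIME

Claude

*Autonomous unpublished manuscript*

## Introduction.

The classical proofs of the maximum principle rest on the fact that a change of control lasting a time $h$ moves the state by an amount of order $h$. Hoàng Tụy [1], following Halkin and Neustadt [2], showed how little else is needed. It is enough that the vector fields and their derivatives have integrable bounds and that one may switch from any field to any other. Even the boundary conditions need only a one-sided convex derivative.

This paper asks whether the differential equation is needed at all. The question arises when the control multiplies an irregular signal, such as a Brownian path. A switch of duration $h$ then has an effect of order $h^\alpha$, $\alpha<1$, and the commutators of successive switches may be much larger than the drift that one wants to detect.

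In section 1 we prove a multiplier rule for families of flows that are merely continuous and are closed under switching. The reference flow must consist of homeomorphisms, but only its terminal map has to be differentiable, and only at one point. In section 2 we construct variations for flows that are smooth in space and Hölder continuous in time, with any exponent $\alpha>0$.

In section 3 we deduce the integral maximum principle for such flows, the Hamiltonian integral being a limit of Riemann sums of logarithms. With the fixed-time boundary conditions of [1], the principle holds whenever these sums converge and their vector-field counterparts stay bounded. This is automatic for $\alpha>1/2$. For a free terminal point and a $C^2$ cost, the inequality needs no such condition when $\alpha>1/3$, whereas it can fail for every $\alpha<1/4$. Finally we treat rough equations with a control that switches finitely often in the coefficient of the signal. The conditions on the signal are satisfied by almost every Brownian path.

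The closest general results are Sussmann's maximum principles for systems of flows [3], [4]. They admit very irregular dependence on the state, but use parametrized variations that have generalized differentials. Our variations are bare sequences. They may overlap in time and need not be equicontinuous.

For rough equations the maximum principle was proved by Diehl, Friz and Gassiat [5] and extended in [6]–[9]. As far as we know, in these works the control does not enter the coefficient of the rough signal. That case is known to degenerate, and Allan and Cohen [10] treat it by penalizing irregular controls. Theorem 5 gives necessary conditions without a penalty.

## 1. A multiplier rule for continuous flows.

A *flow* is a family of maps $\Phi_{t,s}:R^n\to R^n$, $0\le s\le t\le1$, continuous in $(t,s,x)$, with $\Phi_{s,s}=\mathrm{id}$ and $\Phi_{u,t}\Phi_{t,s}=\Phi_{u,s}$. Its trajectories are the paths $x(t)=\Phi_{t,0}(\omega)$, $\omega\in R^n$. Throughout, $F$ is a family of flows that is *convex under switching*: if $\Phi^1,\Phi^2\in F$ and $0<\theta<1$, the flow that follows $\Phi^1$ on $[0,\theta]$ and $\Phi^2$ on $[\theta,1]$ belongs to $F$.

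Fix $\bar\Phi\in F$ and put $\bar\Phi_t=\bar\Phi_{t,0}$, $\bar x(t)=\bar\Phi_t(0)$, $\bar e=(0,\bar x(1))$. Let $G:R^{2n}\to R^k$ be continuous and let $M\subset R^k$ be a closed convex cone containing $G(\bar e)$. Let $D$ be the set of pairs $(x(0),x(1))$ for the trajectories of $F$ in a given uniform neighbourhood of $\bar x$. As in [1], the system is *critical* if
$$0\notin\operatorname{int}(G(D)-M).$$
If $\bar x$ is a strong local minimizer of $G_0(x(0),x(1))$ under the constraint $G_1(x(0),x(1))\in M_1$, then the system with $G=(G_0-G_0(\bar e),G_1)$ and $M=(-\infty,0]\times M_1$ is critical.

We make two assumptions.

(I) Each $\bar\Phi_t$ is a homeomorphism of $R^n$, and $\bar\Phi_1$ has a derivative $\Gamma$ at $0$.

(II) $G$ has an *$M$-derivative* $G'$ at $\bar e$. This means that $G'$ is continuous, $G'(0)=0$,
$$G'(\theta e+(1-\theta)e')\in\theta G'(e)+(1-\theta)G'(e')+M\qquad(0\le\theta\le1),$$
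and the distance from $\varepsilon^{-1}(G(\bar e+\varepsilon e)-G(\bar e))-G'(e)$ to $M$ tends to $0$ as $\varepsilon\downarrow0$, uniformly for bounded $e$.

A *multiplier* is a triple of row vectors $(\Lambda,\pi_0,\pi_1)$ such that $|\Lambda|=1$, $\Lambda\ge0$ on $M$, and
$$\Lambda G(\bar e)=0,\qquad \Lambda G'(e_0,e_1)\le\pi_0e_0+\pi_1e_1\ \text{ for all }e_0,e_1,\qquad \pi_0+\pi_1\Gamma=0.\tag{1}$$
If $G'$ is an ordinary derivative, then $(\pi_0,\pi_1)=\Lambda G'$.

The *relative flow* of $\Phi\in F$ is $g_{t,s}=\bar\Phi_t^{-1}\Phi_{t,s}\bar\Phi_s$. It is continuous by invariance of domain.

Let $\rho_\nu\to0$ be positive numbers. A *variation of order* $(\rho_\nu)$ is a uniformly bounded sequence of continuous paths $y^\nu:[0,1]\to R^n$, $y^\nu(0)=0$, for which there are relative flows $g^\nu$ of members of $F$ satisfying, for every $R$,
$$\sup_{s\le t,\ |z|\le R}\big|\rho_\nu^{-1}g^\nu_{t,s}(\rho_\nu z)-z-y^\nu(t)+y^\nu(s)\big|\to0.\tag{2}$$
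Thus, at the scale $\rho_\nu$, the flows $g^\nu$ act almost as translations.

**THEOREM 1.** *Suppose that* (I) *and* (II) *hold and that the system is critical. For every sequence $(\rho_\nu)$ there is a multiplier such that all variations of order $(\rho_\nu)$ satisfy*
$$\liminf_{\nu\to\infty}\ \pi_1\Gamma\,y^\nu(1)\le0.\tag{3}$$

Each switch between variations incurs the error in (2). We must therefore form convex combinations with a bounded number of switches, however fast the paths oscillate. The first lemma is a continuous form of the Shapley–Folkman argument.

**Lemma 1.1.** Let $Q$ be a finite product of simplices and let $A:Q\to R^n$ be linear. There is a continuous map $\mu:AQ\to Q$ such that $A\mu(z)=z$ and all but at most $n$ components of $\mu(z)$ are vertices of their simplices.

*Proof.* Let $\mu(z)$ be the lexicographically least point of the fibre $Q\cap A^{-1}z$. It is an extreme point of the fibre. Hence the smallest face of $Q$ containing it has dimension at most $n$, which gives the last assertion.

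By Hoffman's theorem [11], the nonempty fibres of a linear map on a polytope vary continuously in the Hausdorff metric. So the first coordinate of $\mu(z)$ is continuous. Adjoin this coordinate to $A$ and repeat the argument for the following ones. ∎

Let $y_0^\nu=0,y_1^\nu,\dots,y_m^\nu$ be uniformly bounded continuous paths starting at $0$, with $y_j^\nu(1)\to a_j$. Put $C_0=\frac12\operatorname{co}\{a_0,\dots,a_m\}$. A *schedule* $\sigma$ with $N$ pieces consists of times $0=t_0\le\dots\le t_N=1$ and labels $j_1,\dots,j_N\in\{0,\dots,m\}$. Write
$$\Sigma^\nu(\sigma)=\sum_l\big(y^\nu_{j_l}(t_l)-y^\nu_{j_l}(t_{l-1})\big).$$

**Lemma 1.2.** After passage to a subsequence, there are a subspace $V$, with orthogonal projection $P$, and a closed ball $B\subset V$ about $0$ with the following property. For each $\varepsilon>0$ there is $N$ such that, for all large $\nu$, there are schedules $\sigma(c,v)$, $(c,v)\in C_0\times B$, with at most $N$ pieces, fixed labels and continuously varying times, for which $\eta=\Sigma^\nu(\sigma(c,v))-c-v$ satisfies
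$$P\eta\in B,\qquad|\eta-P\eta|\le\varepsilon.\tag{4}$$

*Proof.* Call a vector $v$ *recurrent* along a subsequence if the following holds for either sign, every $\delta>0$ and every integer $L$: for all large $\nu$, some $y_j^\nu$ has increments within $\delta$ of $\pm v$ on $L$ nonoverlapping intervals. Choose a subsequence for which the span $V$ of the recurrent vectors has the largest possible dimension. Put $P^\perp=1-P$.

For each $\delta>0$, the number of nonoverlapping intervals $[s,t]$ with $|P^\perp(y^\nu_j(t)-y^\nu_j(s))|\ge\delta$ is bounded independently of $\nu$. Suppose not. Along a further subsequence this number tends to infinity and the empirical measures of the pairs $(y_j^\nu(s),y_j^\nu(t))$ converge weakly. Let $(a,a')$ lie in the support of the limit. Arbitrarily many of the intervals then have increments close to $a'-a$, and the gaps between them have increments close to $a-a'$. Thus $a'-a$ is recurrent and lies outside $V$, contrary to maximality.

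Fix $0<\delta<1$. Cut $[0,1]$ whenever one of the paths $P^\perp y_j^\nu$ has moved a distance $\delta$ since the preceding cut. This gives a bounded number of cells, within which all increments of these paths are at most $2\delta$.

Let $|y_j^\nu|\le b$, and give $B$ the radius $2bn(m+1)+1$. Choose a basis $v_i$ of $V$ consisting of recurrent vectors, and an integer $L$ with $2B\subset\operatorname{co}\{0,\pm Lv_i\}$. For each $\pm v_i$, add to the cuts the endpoints of $L$ intervals that realize it within $\delta/L$. The number of cells remains bounded.

To each cell $I$ assign a probability vector $(\mu_{I0},\dots,\mu_{Im})$. Let $Q$ be the set of these assignments, and put
$$A\mu=\sum_{I=[s,t]}\ \sum_j\mu_{Ij}\big(y_j^\nu(t)-y_j^\nu(s)\big).$$
The convex set $AQ$ contains every $y_j^\nu(1)$, and it contains points within $\delta$ of every $\pm Lv_i$. For large $\nu$, each $c+v$ is therefore within $\delta$ of $AQ$.

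Project $c+v$ onto $AQ$ and apply Lemma 1.1 to obtain $\mu$. Define $\sigma(c,v)$ by dividing each cell $I$ into consecutive pieces of lengths $\mu_{Ij}|I|$, with labels $j=0,\dots,m$. All but $n$ cells contribute equally to $\Sigma^\nu$ and to $A\mu$. Hence
$$|\eta|\le2bn(m+1)+\delta,\qquad|P^\perp\eta|\le2\delta n(m+1)+\delta.$$
A small $\delta$ gives (4). ∎

*Proof of Theorem 1.* Suppose the assertion fails. The set of multipliers is compact, possibly empty. Hence there are finitely many variations $y_1^\nu,\dots,y_m^\nu$ such that each multiplier violates (3) for one of them. Pass to a subsequence on which $y_j^\nu(1)\to a_j$ and Lemma 1.2 applies. Put
$$Z=\{(\omega,\Gamma(\omega+c)):\omega\in R^n,\ c\in C_0\},\qquad E=G(\bar e)+G'(Z)-M.$$

By (II), $E$ is convex. If $0\notin\operatorname{int}E$, some unit vector $\Lambda$ is nonpositive on $E$. Then $\Lambda\ge0$ on $M$, $\Lambda G(\bar e)=0$, and the concave function $\Lambda G'$ attains its maximum over $Z$ at $0$. It therefore has a supergradient $(\pi_0,\pi_1)$ at $0$ that is nonpositive on $Z$. This gives a multiplier with $\pi_1\Gamma a_j\le0$ for all $j$, which is excluded.

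Thus a simplex in $E$ contains a ball $W=\{|w|\le2d\}$. Interpolating between its vertices, we obtain affine maps $\omega(w)\in R^n$ and $c(w)\in C_0$ on $W$ such that
$$G(\bar e)+G'(e(w))\in w+M,\qquad e(w)=\big(\omega(w),\Gamma(\omega(w)+c(w))\big).\tag{5}$$
Choose $\varepsilon$ so that $|G'(e)-G'(e(w))|<d/2$ whenever $w\in W$ and $|e-e(w)|\le(\|\Gamma\|+1)\varepsilon$.

For $(w,v)\in W\times B$, start at $\rho_\nu\omega(w)$ and follow the schedule $\sigma(c(w),v)$. Here the label $0$ stands for $\bar\Phi$, and the label $j\ge1$ for the flow associated with $y^\nu_j$. We apply (2) at most $N$ times. For large $\nu$ the trajectory lies in the prescribed neighbourhood of $\bar x$, and its endpoints are $\bar e+\rho_\nu e^\nu$, where $e^\nu$ is continuous in $(w,v)$ and, uniformly,
$$e^\nu=e(w)+(0,\Gamma(v+\eta))+o(1).\tag{6}$$

Put $q=\rho_\nu^{-1}G(\bar e+\rho_\nu e^\nu)-w$. Let $\zeta$ be $q$ minus its nearest point in $M$, and let $\zeta'$ be the radial retraction of $\zeta$ onto the ball of radius $d$. For any $|w^*|\le d$, the continuous map
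$$(w,v)\mapsto(w^*-\zeta',\,-P\eta)$$
sends $W\times B$ into itself. By Brouwer's theorem it has a fixed point.

At that point $v+\eta=\eta-P\eta$, so (4) and (6) give $|G'(e^\nu)-G'(e(w))|<d/2$ for large $\nu$. Since $(\rho_\nu^{-1}-1)G(\bar e)\in M$, it follows from (II) and (5) that $\operatorname{dist}(q,M)<d$ for large $\nu$, independently of $w^*$. Hence $\zeta'=\zeta$, and
$$\rho_\nu^{-1}G(\bar e+\rho_\nu e^\nu)-w^*=q-\zeta\in M.$$
So $G(D)-M$ contains the ball of radius $\rho_\nu d$ about $0$, contrary to criticality. ∎

**Remark 1.1.** Consider the equations $\dot x=f(x,t)$ of [1], cut off away from $\bar x$. For almost every $\tau$, replacing $\bar f$ by $f$ on $[\tau,\tau+\rho_\nu]$ gives a variation with $y^\nu(1)\to D\bar\Phi_\tau(0)^{-1}(f-\bar f)(\bar x(\tau),\tau)$. Thus (3) contains the usual maximum principle for families that are convex under switching.

## 2. Variations of Hölder flows.

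For maps depending on parameters, $f=O(\delta)$ will mean that every $C^l$ norm of $f$ on every compact set is at most a constant times $\delta$, uniformly in the parameters. We write $B_R$ for the closed ball of radius $R$ about $0$. Let $0<\alpha\le1$. A flow is *$\alpha$-Hölder* if it consists of $C^\infty$ diffeomorphisms and
$$\Phi_{t,s}-\mathrm{id}=O(|t-s|^\alpha).$$
If $\Phi$ and $\bar\Phi$ are $\alpha$-Hölder, so is the relative flow.

Fix an integer $r\ge2$. For a function $\varphi$ on $[0,r]$, let $\Delta^k\varphi$ be its $k$-th forward difference at $0$ with step $1$, and put
$$\mathcal D\varphi=\sum_{k=1}^r\frac{(-1)^{k-1}}k\Delta^k\varphi.$$
By Newton's interpolation formula, $\mathcal D\varphi=\varphi'(0)$ for polynomials of degree at most $r$. In general,
$$|\mathcal D\varphi-\varphi'(0)|\le C\max|\varphi^{(r+1)}|,\qquad|\Delta^k\varphi|\le\max|\varphi^{(k)}|.\tag{7}$$
The *logarithm* $\operatorname{Log}\gamma$ of a map $\gamma$ is the vector field obtained by applying $\mathcal D$ to the iterates $j\mapsto\gamma^j(x)$. It is an interpolating vector field of the kind studied by Gelfreich and Vieiro [12].

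In this section $N$ is a large integer, $0<\beta<\alpha$, and
$$h=1/N,\qquad t_i=ih,\qquad\rho=h^\beta,\qquad r\ge2/\min(\beta,\alpha-\beta).\tag{8}$$
The intervals $[t_{i-1},t_i]$ are called cells. Constants do not depend on $N$.

**THEOREM 2.** *Let $g$ be an $\alpha$-Hölder flow and let $p$ be a row vector. Let each $\gamma_i$ be either $g_{t_i,t_{i-1}}$ or the identity, and put*
$$S_i=\sum_{j\le i}\operatorname{Log}\gamma_j,\qquad K=1+\max_i\|S_i\|_{C^{r+1}(B_1)}.$$
*There are a flow $g'$, which on each cell either follows $g$ or is at rest, and a continuous path $y$ with $y(0)=0$, $|y|\le6$ and $py(1)\ge0$, such that*
$$pS_N(0)\le CK\,(py(1)+\rho),\tag{9}$$
$$\big|g'_{t,s}(\rho z)-\rho\,(z+y(t)-y(s))\big|\le C_R(\rho^2+h^\alpha)\qquad(|z|\le R).\tag{10}$$
*The term $h^\alpha$ may be omitted when $s$ and $t$ are among the $t_i$.*

The proof has three steps.

**I.** We first estimate the logarithm. Let $\gamma^s$, $0\le s\le r$, be the polynomial in $s$ that interpolates $\gamma^0,\dots,\gamma^r$. Its derivative at $s=0$ is $\operatorname{Log}\gamma$. For a diffeomorphism $\phi$ and a vector field $Y$, put $\phi^*Y=(D\phi)^{-1}(Y\circ\phi)$.

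**Lemma 2.1.** Let $\xi=\gamma-\mathrm{id}=O(\delta)$, $\delta\le1$. The $k$-th difference of the iterates and the derivative $\partial_s^k\gamma^s$ are $O(\delta^k)$, and
$$\operatorname{Log}\gamma=\xi-\tfrac12D\xi\,\xi+O(\delta^3).\tag{11}$$
If $\phi$ and $\phi^{-1}$ are $O(1)$, then
$$\operatorname{Log}(\phi^{-1}\gamma\phi)=\phi^*\operatorname{Log}\gamma+O(\delta^{r+1}).\tag{12}$$

*Proof.* The differences satisfy $\Delta^1=\xi$ and $\Delta^{k+1}=\Delta^k\circ\gamma-\Delta^k$. The mean value formula gives $\Delta^k=O(\delta^k)$ and (11). Since $\gamma^s=\sum_{k\le r}\binom sk\Delta^k$, the bound on the derivatives follows. For (12), apply (7) to $s\mapsto\phi^{-1}\gamma^s\phi$ and to its spatial derivatives. ∎

In particular, all choices of $r$ with $(r+1)\alpha>1$ give the same sums $S_i$ up to $o(1)$.

**II.** Next we steer a single point. The switches are chosen by dynamic programming, and the value function is tested against densities, as in the duality of Vinter and Lewis [13]. The densities are chosen so that only the sum of the logarithms appears, and no commutator has to be estimated.

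**Lemma 2.2.** Let $\gamma_1,\dots,\gamma_N$ be smooth maps of a Euclidean space with $\gamma_i-\mathrm{id}=O(h^\alpha)$. Suppose that the partial sums $S_i$ of their logarithms have norms at most $K$ in $C^1(B_1)$, where $K\ge1$. For every row vector $p$ there are points $z_0,\dots,z_N\in B_{3\rho}$ with $z_i\in\{z_{i-1},\gamma_i(z_{i-1})\}$, $p(z_N-z_0)\ge0$ and
$$pS_N(0)\le CK\big(\rho^{-1}p(z_N-z_0)+\rho\big).$$

*Proof.* Put $\tilde\gamma_i(z)=\rho^{-1}\gamma_i(\rho z)$ and $\varepsilon=h^{\alpha-\beta}$. Then $\tilde\gamma_i-\mathrm{id}=O(\varepsilon)$, and $N\varepsilon^{r+1}\le1$ by (8). The partial sums of the logarithms become $\tilde S_i(z)=\rho^{-1}S_i(\rho z)$.

Define functions on $B_3$ by $u_N(z)=pz$ and
$$u_{i-1}=\max(u_i,\,u_i\circ\tilde\gamma_i)\ \text{ on }B_2,\qquad u_{i-1}=u_i\ \text{ elsewhere}.$$
They are uniformly bounded Borel functions. On $B_2$, the function $d_i=u_{i-1}-u_i$ is the positive part of $u_i\circ\tilde\gamma_i-u_i$.

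Let $f=\chi^{r+1}$, where $\chi\ge0$ is smooth and supported in $B_1$, and $\int f=1$. Fix $i$, and let $f_s$ be the density of the image of $f\,dz$ under $\tilde\gamma_i^s$. For large $N$ this map is a diffeomorphism on $B_3$, and $f_s$ is supported in $B_2$. If $T_s$ denotes its inverse, then $f_s=(\chi\circ T_s)^{r+1}\det DT_s$.

By Lemma 2.1, all derivatives of $\tilde\gamma_i^s(z)$ in the variables $(\varepsilon s,z)$ are bounded, and hence so are those of $T_s(z)$. Also $\chi\circ T_s\le\chi+C\varepsilon$. Therefore
$$|\partial_s^kf_s|\le C\varepsilon^k(\chi+\varepsilon)^{r+1-k}\qquad(0\le k\le r+1).\tag{13}$$

Taking differences in $s$, put
$$\mu_i=\sum_{k=0}^{r-1}\frac{(-1)^k}{k+1}\Delta^kf.$$
By (7) and (13), $|\mu_i-\chi^{r+1}|\le C\varepsilon(\chi+\varepsilon)^r$. Thus $\mu_i\ge0$ wherever $\chi$ exceeds a large multiple of $\varepsilon$, and everywhere
$$-C\varepsilon^{r+1}\le\mu_i\le C.\tag{14}$$

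The map $\tilde\gamma_i$ carries $f_j$ to $f_{j+1}$. So the image of $\mu_i$, minus $\mu_i$, is exactly $\mathcal Df$. By (7) and (13), this differs by at most $C\varepsilon^{r+1}$ from
$$\partial_sf_s|_{s=0}=-\operatorname{div}(f\operatorname{Log}\tilde\gamma_i)=a_i-a_{i-1},\qquad\text{where } a_i=-\operatorname{div}(f\tilde S_i).$$
With all integrals taken over $B_2$, we obtain from (14)
$$\int u_i(a_i-a_{i-1})\le\int(u_i\circ\tilde\gamma_i-u_i)\mu_i+C\varepsilon^{r+1}\le C\int d_i+C\varepsilon^{r+1}.$$

Now $\sum_iu_i(a_i-a_{i-1})=u_Na_N+\sum_id_ia_{i-1}$, with $d_i\ge0$ and $|a_i|\le CK/\rho$. Summation gives
$$\int u_Na_N\le\frac{CK}\rho\int(u_0-u_N)+C.$$
The left side equals $\int f\,p\tilde S_N$, which is at least $\rho^{-1}pS_N(0)-CK$.

Choose $\tilde z_0\in B_2$ at which $u_0-u_N$ is at least its mean value. Following the maximizing choices gives points $\tilde z_i\in B_3$ with $p\tilde z_N=u_0(\tilde z_0)$. The points $z_i=\rho\tilde z_i$ have the required properties. ∎

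**III.** To steer a whole neighbourhood, we apply Lemma 2.2 to Taylor polynomials. Let $\mathcal P$ be the space of polynomial maps $R^n\to R^n$ of degree at most $r$, with the Euclidean norm of the coefficients. For a smooth map $f$, let $\hat f(P)$ be the Taylor polynomial of degree $r$ of $f\circ P$ at $0$.

The correspondence $f\mapsto\hat f$ is linear and respects composition. Therefore $\hat\gamma_i-\mathrm{id}=O(h^\alpha)$ and $\operatorname{Log}\hat\gamma_i=\widehat{\operatorname{Log}\gamma_i}$. On the unit ball about $\mathrm{id}\in\mathcal P$, the $C^1$ norms of $\hat S_i$ are at most $CK$.

Apply Lemma 2.2 with origin at $\mathrm{id}$ and with the functional $P\mapsto pP(0)$. We obtain maps $\gamma_i'\in\{\mathrm{id},\gamma_i\}$ and polynomials $P_i=\hat\gamma_i'(P_{i-1})$ with $|P_i-\mathrm{id}|\le3\rho$. Let $g'$ be the corresponding flow, and let $y$ interpolate linearly the values $y(t_i)=(P_i(0)-P_0(0))/\rho$. Then (9) holds.

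For large $N$ the inverses $P_i^{-1}$ are defined and 2-Lipschitz on $B_{1/2}$. By Taylor's formula, $P_i^{-1}\gamma_i'P_{i-1}$ moves a point $\zeta$ near $0$ by at most $C|\zeta|^{r+1}$. If $|\zeta|\le C_R\rho$, then any number of consecutive maps of this form move it by at most $C_RN\rho^{r+1}\le C_R\rho^2$, by (8). Moreover $P_i(\zeta)$ differs from $\zeta+P_i(0)$ by at most $C_R\rho^2$.

Consequently $g'_{t_l,t_i}(\zeta)$ equals $P_lP_i^{-1}(\zeta)$, and hence $\zeta+P_l(0)-P_i(0)$, up to $C_R\rho^2$. This is (10) at the nodes. Within a cell, both $g'$ and $\rho y$ move by at most $Ch^\alpha$. Theorem 2 is proved. ∎

## 3. The maximum principle for Hölder flows and rough equations.

From now on $\bar\Phi$ is $\alpha$-Hölder, so that (I) holds. Put $\Gamma(t)=D\bar\Phi_t(0)$. A multiplier determines the *adjoint path*
$$\psi(t)=\pi_1\Gamma(1)\Gamma(t)^{-1},\qquad\psi(0)=-\pi_0,\quad\psi(1)=\pi_1.$$

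Fix $r\ge4/\alpha$ and integers $N_\nu\to\infty$, and let $h=1/N_\nu$, $t_i=ih$. For an $\alpha$-Hölder flow $\Phi\in F$ define
$$X_i=\operatorname{Log}\big(\bar\Phi_{t_i,t_{i-1}}^{-1}\Phi_{t_i,t_{i-1}}\big),\qquad H^\nu[s,t]=\sum_{[t_{i-1},t_i]\subset[s,t]}\psi(t_{i-1})\,X_i(\bar x(t_{i-1})),$$
$$K_\nu=1+\max_i\Big\|\sum_{j\le i}\bar\Phi_{t_{j-1}}^*X_j\Big\|_{C^{r+1}(B_1)}.$$
For ordinary differential equations, $H^\nu[s,t]$ tends to $\int_s^t\psi\,(f-\bar f)(\bar x,\tau)\,d\tau$.

We shall use Young's estimate and the sewing lemma [14, Ch. 4] in the following form. Let $\Xi_{s,t}$ take values in a Banach space, with
$$\|\Xi_{s,u}-\Xi_{s,t}-\Xi_{t,u}\|\le c(u-s)^\theta$$
at the nodes of a partition of $[a,b]\subset[0,1]$ into at most $N$ cells. Then the sum of $\Xi$ over the cells differs from $\Xi_{a,b}$ by at most $2^\theta c\sum_{j<N}j^{-\theta}$. If $\theta>1$ and the hypothesis holds for all triples, the sums converge as the mesh tends to $0$.

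**THEOREM 3.** *Suppose that* (II) *holds and that the system is critical. There is a multiplier such that, for every $\alpha$-Hölder $\Phi\in F$ and all $s<t$,*
$$\liminf_{\nu\to\infty}\ H^\nu[s,t]/K_\nu\le0.\tag{15}$$
*In particular,*
$$\lim_{\nu\to\infty}H^\nu[s,t]\le0\tag{16}$$
*whenever the limit exists and $K_\nu$ is bounded. If $\alpha>1/2$, both conditions always hold, and $X_i$ may be replaced by $\Phi_{t_i,t_{i-1}}-\bar\Phi_{t_i,t_{i-1}}$.*

*Proof.* Take $\beta=\alpha/2$ and the multiplier given by Theorem 1 for $\rho_\nu=N_\nu^{-\beta}$. Let $g$ be the relative flow of $\Phi$. By (12),
$$\operatorname{Log}g_{t_i,t_{i-1}}=\bar\Phi^*_{t_{i-1}}X_i+O(h^{(r+1)\alpha}).$$
Apply Theorem 2 with $p=\psi(0)$, taking $\gamma_i=g_{t_i,t_{i-1}}$ for the cells in $[s,t]$ and $\gamma_i=\mathrm{id}$ for the others. Then $K\le CK_\nu$ and $pS_N(0)=H^\nu[s,t]+o(1)$. Hence
$$H^\nu[s,t]\le CK_\nu\,(py^\nu(1)+\rho_\nu)+o(1).\tag{17}$$
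The flows $g'$ are relative flows of members of $F$, so $(y^\nu)$ is a variation by (10). Now (3) gives (15).

The quantities $\Xi_{s,t}=g_{t,s}-\mathrm{id}$ satisfy
$$\Xi_{s,u}-\Xi_{s,t}-\Xi_{t,u}=\Xi_{t,u}\circ g_{t,s}-\Xi_{t,u}=O(|u-s|^{2\alpha}).\tag{18}$$
By (11), $\operatorname{Log}g_{t,s}=\Xi_{s,t}+O(|t-s|^{2\alpha})$, and $X_i$ differs from $\Phi_{t_i,t_{i-1}}-\bar\Phi_{t_i,t_{i-1}}$ by $O(h^{2\alpha})$. For $\alpha>1/2$ the sewing lemma gives the last assertion. ∎

**Remark 3.1.** The logarithm cannot be replaced by the displacement in general. Let $\Phi_{t,s}$ rotate the plane about a point at distance $1$ from the origin through the angle $w(t)-w(s)$, where $w$ is a Brownian path. Let $\bar\Phi=\mathrm{id}$, and let $F$ consist of the switchings between these two flows. Starting at $0$, minimize the squared terminal distance to the centre. Every trajectory is optimal, but the dyadic sums of displacements, paired with $\psi$, are a positive multiple of $\sum2(1-\cos(w(t_i)-w(t_{i-1})))$, which tends to $1$.

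The next theorem shows to what extent the factor $K_\nu$ is needed.

**THEOREM 4.** *Consider the problem of minimizing $c(x(1))$, where $c\in C^2$, $x(0)=0$ and the terminal point is free. Let $\bar x$ be a strong local minimizer, and normalize the adjoint path by $\psi(1)=-Dc(\bar x(1))$.*

(a) *If $\alpha>1/3$, then $\limsup H^\nu[s,t]\le0$ for every $\alpha$-Hölder $\Phi\in F$ and all $s<t$.*

(b) *For every $\alpha<1/4$ there are such a problem in $R^3$, an $\alpha$-Hölder $\Phi\in F$ and a sequence $(N_\nu)$ for which $H^\nu[0,1]\to+\infty$.*

*Proof.* (a) We may assume $\alpha<1/2$. Then (18) and Young's estimate give $K_\nu\le Ch^{2\alpha-1}$. Choose $1-2\alpha<\beta<\alpha$, and increase $r$ to satisfy (8). This changes $H^\nu$ by $o(1)$.

By Theorem 2, $g'_{1,0}(0)$ differs from $\rho y(1)$ by at most $C\rho^2$. Optimality and Taylor's formula for $c\circ\bar\Phi_1$ give $py(1)\le C\rho$. By (17), $H^\nu[s,t]\le Ch^{2\alpha-1+\beta}+o(1)$, and the exponent is positive.

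(b) We use the system
$$dx_1=u\,dw_1,\qquad dx_2=u\,x_1\,dw_2,\qquad dx_3=(u+x_1^2+x_2^2+\dot\vareps(t)\,x_2)\,dt,$$
where $\vareps$ is a Lipschitz function, $u$ is a step function with values in $\{0,1\}$, and the cost is $x_3(1)$.

Let $\ell$ be the following piecewise linear curve of period $4$. On $[0,3]$ it runs clockwise round the triangle with vertices $(0,0),(0,1),(1,0)$, starting at the origin and covering one side per unit of time. On $[3,4]$ it runs once round the same triangle counterclockwise, turning at the times $3\frac14$ and $3\frac34$. Its speed is at most $4$, and $\int_0^4\ell_1\,d\ell_2=0$.

Since $\alpha<1/4$, we can choose $\frac23(1-\alpha)<b<1-2\alpha$. For a large integer $m$ and $k\ge1$, put
$$c_k=2^{-k}/3,\qquad h_k=2^{-mk}/3,\qquad\varepsilon_k=h_k^b.$$
The blocks $[3c_k,6c_k]$ cover $(0,1]$. On the middle third $J_k=[4c_k,5c_k]$ of each block let $w(t)=h_k^\alpha\ell(t/h_k)$ and $\varepsilon(t)=\varepsilon_k$. On the other two thirds let $w=0$, and let $\varepsilon(t)$ be linear and vanish at the ends of the block. Then $w$ and the improper integral $\int_0^tw_1\,dw_2$ are $\alpha$-Hölder. Explicit integration shows that the system defines $\alpha$-Hölder flows.

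We claim that $\bar u=0$ is optimal. Fix a control and a block, and omit the index $k$. Let $\tau$ be the time spent in $J$ with $u=1$, let $\xi$ be the value of $x_1$ on entering $J$, and let $\delta$ be the increment of $x_2$ across $J$. The block contributes to the cost at least
$$\tau+c\,(\xi^2+\delta^2/2)-\varepsilon\delta.$$
If this is negative, then $0<\delta<2\varepsilon/c$, $\tau<2\varepsilon^2/c$ and $|\xi|<2\varepsilon/c$. With $v=4h^{\alpha-1}$ we also have $\delta\le(|\xi|+v\tau)v\tau$. Hence
$$\varepsilon\delta\le\frac2c\,(\varepsilon^2v+\varepsilon^3v^2)\,\tau.$$
The exponents $2b+\alpha-1$ and $3b+2\alpha-2$ are positive. For large $m$ we therefore have $\varepsilon\delta\le\tau$ in every block, a contradiction.

Here $\psi(t)=(0,\varepsilon(t),-1)$. Take $N_k=1/h_k$, and let $\Phi$ be the flow for $u=1$. The third component of $X_i(0)$ is $O(h_k)$. The second component of the $j$-th iterate of $0$ is quadratic in $j$, and it follows that the second component of $X_i(0)$ on the cell $[s,t]$ is the signed area
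$$\int_s^t(w_1-w_1(s))\,dw_2-\tfrac12(w_1(t)-w_1(s))(w_2(t)-w_2(s)).$$

In blocks with index less than $k$, the path is straight on each cell, so this area vanishes. In blocks with index greater than $k$, each cell contains only whole periods, so it vanishes again. In $J_k$ it equals $h_k^{2\alpha}/2$ on every fourth cell and $0$ on the others. Thus, for large $m$,
$$H^k[0,1]=\tfrac18c_kh_k^{\,b+2\alpha-1}+O(1)\to+\infty.\qquad∎$$

We now apply Theorem 3 to the equation
$$dx=f_0(x,u)\,dt+\sum_{a=1}^df_a(x,u)\,dw^a.\tag{19}$$
The control takes values in a compact metric space $U$. The fields and all their $x$-derivatives are bounded and continuous in $(x,u)$. A control is *admissible* if it is measurable and $t\mapsto(f_1,\dots,f_d)(\cdot,u(t))$ is a step function. The resulting family of flows is convex under switching.

The signal is a weakly geometric $\alpha$-Hölder rough path $(w,\mathbb W)$, with $1/3<\alpha<1/2$; see [14], [15]. Write $w_{s,t}=w(t)-w(s)$, and let $A_j^{ab}=\mathbb W^{ab}-\frac12w^aw^b$ be the Lévy area on the $j$-th cell. We consider two conditions.

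(A) There are numbers $\eta_\nu\to0$ with $\big|\sum_{i<j\le l}A_j\big|\le\eta_\nu(t_l-t_i)^{2/3}$ for all $i<l$.

(B) For almost every $s$ and every row vector $\lambda\ne0$, $\ \limsup_{t\downarrow s}|\lambda w_{s,t}|/(t-s)^{2\alpha}=\infty$.

Condition (A) is trivial when $d=1$. Condition (B), known as true roughness, holds for almost every Brownian path [14, Ch. 6].

Condition (A) also holds for almost every Brownian path with its Stratonovich lift, taking $N_\nu=2^\nu$. Indeed, the $A_j$ are independent and centred, with $L^q$ norms at most $C_qh$. The sum in (A) thus has $L^q$ norm at most $C_qh^{1/3}(t_l-t_i)^{2/3}$. For large $q$, the Borel–Cantelli lemma gives (A) with $\eta_\nu=Ch^{1/6}$. The exceptional set does not depend on the control, so anticipating controls are allowed.

**THEOREM 5.** *Let the signal satisfy* (A)*, let $\bar x$ correspond to an admissible control $\bar u$, and suppose that* (II) *holds and the system is critical. There is a multiplier such that, for every admissible $u$ and all $s<t$,*
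$$\int_s^t\psi\,[f_0(\bar x,u)-f_0(\bar x,\bar u)]\,d\tau+\sum_a\int_s^t\psi\,[f_a(\bar x,u)-f_a(\bar x,\bar u)]\,dw^a\le0.\tag{20}$$
*If* (B) *holds too, then for every $t$ and $a\ge1$ the quantity $\psi(t)f_a(\bar x(t),u)$ is independent of $u\in U$, and for almost every $t$*
$$\psi(t)f_0(\bar x(t),\bar u(t))=\max_{u\in U}\psi(t)f_0(\bar x(t),u).\tag{21}$$

*Proof.* We sum over repeated indices $a,b\ge1$. On an interval where the coefficients of the signal do not switch, the flow of (19) has the expansion
$$\Phi_{t,s}=\mathrm{id}+f_aw^a_{s,t}+(Df_b\,f_a)\mathbb W^{ab}_{s,t}+\int_s^tf_0(\cdot,u)\,d\tau+O(|t-s|^{3\alpha}).\tag{22}$$
Without drift this is the Euler expansion for the smooth flow and its derivatives [15, Ch. 10–11]. The drift is added by solving the ordinary differential equation obtained by pulling $f_0$ back along that flow, which leaves an error $O(|t-s|^{1+\alpha})$. In particular, the flows are $\alpha$-Hölder.

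Put $\bar f_a=f_a(\cdot,\bar u)$ and $Z_a=f_a(\cdot,u)-\bar f_a$ for $a\ge0$, and let $[X,Y]=DY\,X-DX\,Y$. Using (22), (11) and $\mathbb W^{ab}+\mathbb W^{ba}=w^aw^b$, we find on each cell without a switch
$$X_i=Z_aw^a+[\bar f_a,Z_b]\,\mathbb W^{ab}+(DZ_b\,Z_a)A_i^{ab}+\int Z_0\,d\tau+O(h^{3\alpha}).\tag{23}$$
The finitely many remaining cells contribute $O(h^\alpha)$. From (22) we also get
$$\bar\Phi_t^*Z_b-\bar\Phi_s^*Z_b=\bar\Phi_s^*[\bar f_a,Z_b]\,w^a_{s,t}+O(|t-s|^{2\alpha}).\tag{24}$$

Pull (23) back by $\bar\Phi_{t_{i-1}}$ and sum. By (24), the first two terms give the compensated Riemann sums of the rough integral $\int\bar\Phi_\tau^*Z_b\,dw^b$. The third term gives a sum of order $\eta_\nu$, by (A) and Young's estimate with $\theta=\alpha+2/3>1$. The fourth tends to $\int\bar\Phi_\tau^*Z_0\,d\tau$. These statements hold in every $C^l(B_1)$. Hence $K_\nu$ is bounded, and (16) becomes (20).

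Now assume (B). Take a constant $u$ and an interval on which the $\bar f_a$, $a\ge1$, do not switch. Put $\kappa_a=\psi Z_a(\bar x)$. The left side of (20) is the increment of a monotone function, which is differentiable almost everywhere. It also equals $\kappa_a(s)w^a_{s,t}+O(|t-s|^{2\alpha})$. By (B), $\kappa_a=0$ almost everywhere, and then everywhere on the interval by continuity.

Next, (24) and (B) give $\psi[\bar f_a,Z_b](\bar x)=0$. The rough integrals in (20) therefore vanish, and $\psi Z_0(\bar x)\le0$ almost everywhere. Letting $u$ range over a countable dense subset of $U$ gives (21). ∎

**Remark 3.2.** Take $G=(x(0),x(1)-\bar x(1))$ and $M=\{0\}$. Then $\psi\ne0$, and Theorem 5 becomes a test of exact controllability. For instance, suppose (A) and (B) hold and the vectors $f_a(\bar x(t),u)-f_a(\bar x(t),u')$, with $a\ge1$ and $u,u'\in U$, span $R^n$ at one instant. Then admissible controls steer $0$ to every point of a neighbourhood of $\bar x(1)$.

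**Remark 3.3.** We have not decided whether the factor $K_\nu$ can be removed from (15) for a free terminal point when $1/4\le\alpha\le1/3$, or for general boundary conditions when $1/4\le\alpha\le1/2$.
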